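\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\alg}{\textsf{STAIRS}}
\newcommand{\syn}{\textsf{SYNTHESIS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}
\DeclareMathOperator{\env}{env}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\allowdisplaybreaks

\title{STAIRS: Stable Semi-Asynchronous Variance Reduction at the Optimal Rate, and Why Path-Integrated Gradients Overfit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

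\begin{abstract}
Path-integrated gradient estimators, as used in SARAH, SpiderBoost, PAGE and the semi-asynchronous \syn{} method, attain the optimal complexity for non-convex training. However, little is known about their generalization beyond quadratic losses. We show that they can fail to generalize even when the loss is smooth, convex and Lipschitz. With the standard parameters and $N$ samples, one epoch drives the training loss exponentially close to zero and leaves the population loss at least $1/4$ above its minimum, where it stays. Gradient descent with the same step-size and iteration count has generalization error $O(N^{-1/2})$. Moreover, every tuning that improves polynomially on the $N^{2/3}$ complexity factor of SVRG loses a polynomial factor in generalization. This leads us to a different estimator, \alg{} (stochastic asynchronous iterations with random snapshots). Under delays of at most $\Delta$, it finds an $\epsilon$-stationary point of a non-convex finite sum with $O(N+(\sqrt N+\Delta)\epsilon^{-2})$ gradient evaluations, which is optimal for $\Delta=O(\sqrt N)$. With the same parameters, it satisfies the classical stability bound of SGD, up to one logarithm, on all smooth convex Lipschitz losses.
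\end{abstract}

\section{Introduction}

Variance reduction (VR) speeds up stochastic gradient descent (SGD) by correcting cheap mini-batch gradients with occasional full gradients. For a smooth non-convex average of $N$ losses, SVRG reaches an $\epsilon$-stationary point with $O(N+N^{2/3}\epsilon^{-2})$ stochastic first-order oracle (SFO) calls~\cite{svrg,reddi}. The \emph{path-integrated} estimator adds up sampled gradient differences along the trajectory and lowers the factor $N^{2/3}$ to $\sqrt N$~\cite{sarah,spider,boost,page}. No method can do better~\cite{peng}.

Faster training is useful only if the trained model also performs well on new data. Liu, Zhang and Liu~\cite{syn} took up this question for their semi-asynchronous path-integrated method \syn. For $K$ steps of size $\eta$ on $M$-Lipschitz, strongly convex quadratic losses, they state the stability bound $2\eta M^2K/N$. This is the bound that SGD satisfies on \emph{all} smooth convex losses~\cite{hrs}. Their bound for other losses contains a term that does not decrease with $N$, and in their experiments \syn{} is slightly less stable than asynchronous SGD and SVRG.

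Two questions remain. Does path integration generalize like SGD beyond quadratics? If not, must a VR iteration give up stability to reach the $\sqrt N$ complexity? We answer both in the negative. The key observation concerns how long a sampling error is kept. Path integration commits an error of relative size $1/\sqrt b$ on a batch of size $b$ and then reapplies it for up to $q$ steps, where $q$ is the epoch length. In a flat direction nothing opposes the resulting drift. It does no harm to the training loss, but it can amplify a faint trace of the dataset by a factor of order $q/\sqrt b$, and it can do so repeatedly. Our main results are as follows:

\begin{itemize}
\item We construct a smooth, convex, Lipschitz and realizable problem on which the path-integrated method with $q=b=\lceil\sqrt N\rceil$ has \emph{constant} generalization error after \emph{one epoch} (Theorem~\ref{thm:over} and Corollary~\ref{cor:over}). The lower bound concerns the test loss itself, so no other proof technique can avoid it.

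\item We show that tuning cannot repair the method while keeping its advantage. Every choice of step-size, batch size and epoch length with complexity factor at most $N^{2/3-\delta}$ has generalization error at least $N^\delta\eta K/N$ on some such problem (Corollary~\ref{cor:over}).

\item We propose \alg, in which longer-lived corrections use quadratically larger batches and are evaluated at randomly chosen past points. It has the optimal non-convex SFO complexity for delays up to order $\sqrt N$ (Theorem~\ref{thm:conv}). Its iterates are $O(\eta M^2K\log N/N)$-uniformly stable on convex losses, with an extension to non-convex losses (Theorem~\ref{thm:stab}). Its excess population risk on convex losses is $O(\log N/\sqrt N)$ (Corollary~\ref{cor:risk}).
\end{itemize}

Section~\ref{sec:related} reviews related work, and Section~\ref{sec:model} gives the model and assumptions. Section~\ref{sec:path} analyzes path integration and Section~\ref{sec:stairs} analyzes \alg. Section~\ref{sec:concl} concludes. Complete proofs are in the appendices.

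\section{Related Work and Preliminaries}\label{sec:related}

We group the closest work into three lines and indicate what we take from each.

\smallskip
\textbf{$\bullet$ Variance-Reduced and Asynchronous Methods:}
The recursive estimator was introduced in SARAH~\cite{sarah}. SPIDER~\cite{spider}, SpiderBoost~\cite{boost} and PAGE~\cite{page} use it to obtain the complexity $O(N+\sqrt N\epsilon^{-2})$. Peng, Tang and Jia~\cite{peng} proved a matching lower bound for individually smooth losses. Under delays, \syn{} has complexity $O(N+\sqrt N(\Delta+1)\epsilon^{-2})$~\cite{syn}. Jiang, Yu and Li~\cite{jiang} obtained $O(N+(\sqrt N+\min\{\Delta,N-1\})\epsilon^{-2})$ with a delayed recursive estimator. Our convergence rate matches theirs for $\Delta\le N$. What is new is that it comes together with stability.

A hierarchy of reference points was introduced in the nested SVRG method of Zhou, Xu and Gu~\cite{snvrg}, and choosing a snapshot at random goes back to~\cite{svrg}. \alg{} combines these two ideas.

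\smallskip
\textbf{$\bullet$ Algorithmic Stability:}
Uniform stability controls the generalization error~\cite{be,hrs}. Stability bounds are known for delayed SGD on quadratics~\cite{deng}, and for SVRG~\cite{leisvrg} and momentum SGD~\cite{leimom} on smooth convex losses. We know of no earlier bound of this kind for a VR iteration with the $\sqrt N$ non-convex complexity. On the negative side, Attia and Koren~\cite{ak} showed that Nesterov's method, although stable on quadratics, is exponentially unstable on smooth convex losses. We borrow their idea of switching curvature on and off along the trajectory.

\smallskip
\textbf{$\bullet$ Overfitting in Convex Learning:}
Empirical minimizers of convex losses can overfit in high dimension~\cite{ssss,feldman}, and gradient descent can overfit \emph{non-smooth} convex losses~\cite{akl,ssk,livni}. We use nearly orthogonal code vectors as in~\cite{feldman}, and we write the sample into the iterate as in~\cite{ssk,livni}. Those gradient descent constructions use non-smoothness to turn a faint encoding into a large displacement. On a smooth convex loss a gradient step is non-expansive, so here the amplification has to come from the estimator.

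\section{System Model, Problem Formulation and Basic Assumptions}\label{sec:model}

The dataset $S=(\xi_1,\dots,\xi_N)$, $N\ge2$, is drawn i.i.d.\ from a distribution $\mathcal D$. The empirical and population risks of $x\in\R^d$ are
\[
F_S(x)=\frac1N\sum_{i=1}^Nf(x;\xi_i),\qquad F(x)=\E_{\xi\sim\mathcal D}f(x;\xi).
\]
A random point $x$ is \emph{$\epsilon$-stationary} if $\E\|\nabla F_S(x)\|^2\le\epsilon^2$. One SFO call evaluates one gradient $\nabla f(x;\xi_i)$. A \emph{batch} $B$ is a list of indices drawn independently and uniformly from $\{1,\dots,N\}$, and $\nabla f_B$ is the average gradient over $B$.

A server holds the iterate $x_k$, and workers send it update directions. The direction used at iteration $k$ was computed at the possibly stale point
\[
\tilde x_k=x_{k-\tau(k)}.
\]
We set $\tilde x_k=x_0$ for $k<0$. Each result below says which of the following assumptions it needs.

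\begin{assum}[Smoothness]\label{as:smooth}
Each $\nabla f(\cdot;\xi)$ is $L$-Lipschitz.
\end{assum}

\begin{assum}[Bounded Delay]\label{as:delay}
The delays are fixed independently of the data and of the algorithm's random draws, and $0\le\tau(k)\le\min\{k,\Delta\}$ for an integer $\Delta\ge0$.
\end{assum}

\begin{assum}[Lipschitz Loss]\label{as:lip}
Each $f(\cdot;\xi)$ is $M$-Lipschitz.
\end{assum}

\begin{assum}[Lower Curvature]\label{as:curv}
For some $\rho\in[0,L]$, each $f(\cdot;\xi)+\frac\rho2\|\cdot\|^2$ is convex.
\end{assum}

Convex losses have $\rho=0$. Assumption~\ref{as:smooth} always implies Assumption~\ref{as:curv} with $\rho=L$.

\begin{defn}[Uniform Stability~\cite{be,hrs}]
A randomized algorithm $A$ is $\beta$-uniformly stable if $\sup_\xi\E_A[f(A(S);\xi)-f(A(S');\xi)]\le\beta$ whenever $S$ and $S'$ differ in at most one sample.
\end{defn}

For such an algorithm, the \emph{generalization error} $\E[F(A(S))-F_S(A(S))]$ is at most $\beta$ in absolute value~\cite{hrs}. Our benchmark is also from~\cite{hrs}: on convex losses satisfying Assumptions~\ref{as:smooth} and~\ref{as:lip}, $K$ steps of SGD with $\eta\le2/L$ have
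\begin{equation}\label{eq:hrs}
\beta\le 2\eta M^2K/N .
\end{equation}
The same bound holds for full gradient descent.

\section{Path Integration: Overfitting in One Epoch}\label{sec:path}

We recall the method in Section~\ref{sec:pathalg} and state our lower bound in Section~\ref{sec:pathgen}. Throughout this section, $L=M=1$ and $\ell=\ln N$.

\subsection{Algorithm Description}\label{sec:pathalg}

With epoch length $q$ and independent batches $B_k$ of size $b$, the path-integrated method is
\begin{equation}\label{eq:path}
x_{k+1}=x_k-\eta v_k,\qquad
v_k=\begin{cases}\nabla F_S(x_k),&q\text{ divides }k,\\
v_{k-1}+\nabla f_{B_k}(x_k)-\nabla f_{B_k}(x_{k-1}),&\text{otherwise.}\end{cases}
\end{equation}
This is mini-batch SARAH, or SpiderBoost. It is also distributed-memory \syn{} with one worker and zero delays, a schedule that every delay bound permits.

The non-convex guarantees for \eqref{eq:path} use on the order of $1/(\eta\epsilon^2)$ iterations, each of average cost $\Theta(b+N/q)$. We therefore call
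\[
\Gamma=(b+N/q)/\eta
\]
the \emph{complexity factor} of a tuning. The standard tuning takes $q=b=\lceil\sqrt N\rceil$ and a constant $\eta$, and has $\Gamma=\Theta(\sqrt N)$.

\subsection{Generalization Performance Analysis}\label{sec:pathgen}

\begin{theorem}[Overfitting of Path Integration]\label{thm:over}
Let $N$ exceed an absolute constant. Suppose that $1/N\le\eta\le1$, $b\le N$, and $\ell^6\sqrt b/\eta\le K\le\min\{q,N^2\}$. Put
\[
r=\min\Big\{1,\ \frac{\eta^2K}{\ell^9\sqrt b},\ \frac{\eta\sqrt K}{\ell^9}\Big\}.
\]
There exist a distribution $\mathcal D$ and a non-negative, convex, $1$-smooth, $1$-Lipschitz loss in dimension $O(N\ell^{10})$ with the following properties. Some point $x^*$ has $f(x^*;\xi)=0$ for all $\xi$. With probability $1-O(1/\ell)$, the iteration \eqref{eq:path} started at $x_0=0$ satisfies
\begin{equation}\label{eq:over}
F_S(x_k)\le e^{-\eta k}\qquad\text{and}\qquad F(x_k)\ge r^2/4
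\end{equation}
for $k=K$, and for all $k\ge K$ if $K=q$. The generalization error of $x_K$ is at least $r^2/5$.
\end{theorem}

\begin{corollary}[Standard and Other Fast Tunings]\label{cor:over}
For all sufficiently large $N$:
\begin{enumerate}
\item[(a)] Let $\eta\in(0,1]$ be a constant and $q=b=\lceil\sqrt N\rceil$. There is a problem as above on which, with probability $1-O(1/\ell)$,
\[
F_S(x_k)\le e^{-\eta k}\quad\text{and}\quad F(x_k)-\min F\ge1/4\qquad\text{for all }k\ge q,
\]
while $x^*$ and all iterates lie within distance $O(\ell^{13})$ of $x_0$.
\item[(b)] Fix $\delta\in(0,1/3]$. For every tuning with $\eta\le1$ and $\Gamma\le N^{2/3-\delta}$, there is a problem as above on which the generalization error at $K=\lceil N^{1/3}/\eta\rceil$ is at least $N^\delta\cdot\eta K/N$. It is at least $1/5$ if $\eta$ is a constant.
\end{enumerate}
\end{corollary}

\begin{remark}
i) On the problem in (a), $q$ steps of gradient descent with the same $\eta$ reach expected population loss $\tilde O(N^{-1/2})$, by \eqref{eq:hrs} and the usual convergence bound. The failure is therefore caused by the estimator.
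ii) The bound stated for quadratics in~\cite{syn} cannot extend to convex losses. For the standard tuning, no bound that tends to zero with $N$ holds after one epoch.
iii) PAGE with batch size $\lceil\sqrt N\rceil$ and refresh probability $\Theta(N^{-1/2})$ follows \eqref{eq:path} for the first $\lceil\sqrt N\rceil$ steps with constant probability. So it too reaches population loss at least $1/4$ with constant probability.
\end{remark}

\begin{proof}[Proof Sketch of Theorem~\ref{thm:over}]
The full proof is in Appendix~\ref{app:over}. One coordinate moves deterministically and serves as a clock. It lets a single convex loss act like different convex functions at different iterations.

\step{Step 1) Encoding the dataset:} The first full gradient writes the histogram of $S$ into the iterate. The next step moves a tiny distance along a code vector $a_S$.

\step{Step 2) Amplifying the code:} For one iteration, the samples pull on this component with different strengths. The estimator adds the pull using one batch and removes it using another. The leftover error moves the iterate along $a_S$, and after $\tilde O(\sqrt b/\eta)$ steps a pull twice as strong becomes possible. We repeat this $O(\log N)$ times.

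\step{Step 3) Reading the code:} Moving along $a_S$ costs nothing on the samples in $S$ and is penalized by every other sample.
\end{proof}

\section{\alg: Optimal Complexity with Stability}\label{sec:stairs}

We describe \alg{} in Section~\ref{sec:salg}. Its convergence and generalization are treated in Sections~\ref{sec:sconv} and~\ref{sec:sgen}.

\subsection{Algorithm Description}\label{sec:salg}

Theorem~\ref{thm:over} suggests that a correction kept for $m$ iterations needs a batch of size about $(\eta Lm)^2$. \alg{} enforces this on every time scale. Let
\begin{equation}\label{eq:par}
J=\lceil\log_4\sqrt N\,\rceil,\qquad m_l=4^l(\Delta+1),\qquad b_l=16^l\,2^{J-l},\qquad \eta\le\frac1{200L(\Delta+1)} .
\end{equation}
Level $l\in\{0,\dots,J\}$ divides time into consecutive \emph{blocks} of $m_l$ iterations. In each block it holds a snapshot $y_l$ and a correction $c_l$.

\begin{algorithm}[h]
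\caption{The Server Code of \alg.}
\For{$k=0,1,\dots,K-1$}{
 \For{$l=J,J-1,\dots,0$ such that $m_l$ divides $k$}{
  Draw $s$ uniformly from $\{k-2m_l,\dots,k-m_l-1\}$ and set $y_l=\tilde x_s$\;
  \lIf{$l=J$}{$c_J=\nabla F_S(y_J)$}
  \lElse{draw a batch $B$ of size $b_l$ and set $c_l=\nabla f_B(y_l)-\nabla f_B(y_{l+1})$}
 }
 Publish the triple $(x_k,\ y_0,\ c_0+\dots+c_J)$\;
 Receive $v_k$ from a worker that read the triple of iteration $k-\tau(k)$\;
 Set $x_{k+1}=x_k-\eta v_k$\;
}
\KwOut{$\tilde x_\zeta$, with $\zeta$ uniform on $\{0,\dots,K-1\}$.}
\end{algorithm}

\begin{algorithm}[h]
\caption{The Worker Code of \alg.}
Read the current triple $(x,y,c)$ and draw $i$ uniformly from $\{1,\dots,N\}$\;
Send $\nabla f(x;\xi_i)-\nabla f(y;\xi_i)+c$ to the server, and repeat\;
\end{algorithm}

\textbf{1) The Updates (Asynchronous Mode):} Workers neither wait for one another nor have their jobs cancelled.

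\textbf{2) The Refreshes (Synchronous Mode):} A correction must be ready when its block begins. If the snapshot indices are drawn in advance, both of its evaluation points are known a full block earlier. It can thus be computed in the background, and the server waits only if it is late.

\subsection{Convergence Performance Analysis}\label{sec:sconv}

\begin{theorem}[Convergence of \alg]\label{thm:conv}
Let Assumptions~\ref{as:smooth} and~\ref{as:delay} hold, and let $F_S^*=\inf F_S>-\infty$. With the parameters \eqref{eq:par},
\[
\E\|\nabla F_S(\tilde x_\zeta)\|^2\le\frac{4(F_S(x_0)-F_S^*)}{\eta K}.
\]
With the largest step-size in \eqref{eq:par}, the SFO complexity of finding an $\epsilon$-stationary point is
\[
O\big(N+(\sqrt N+\Delta)\,L\,(F_S(x_0)-F_S^*)\,\epsilon^{-2}\big).
\]
\end{theorem}

\begin{remark}
For $\Delta=O(\sqrt N)$ this matches the lower bound of~\cite{peng}. There is no logarithmic factor, because both the variance and the cost of the levels form geometric series. The proof is in Appendix~\ref{app:conv}.
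\end{remark}

\subsection{Generalization Performance Analysis}\label{sec:sgen}

\begin{theorem}[Algorithmic Stability of \alg]\label{thm:stab}
Under Assumptions~\ref{as:smooth}--\ref{as:curv} and with the parameters \eqref{eq:par}, each of $x_0,\dots,x_K$ and the output $\tilde x_\zeta$ is $\beta$-uniformly stable with
\[
\beta=(10+\log_2N)\,e^{2\rho\eta K}\,\frac{\eta M^2K}{N}.
\]
\end{theorem}

\begin{corollary}[Excess Population Risk]\label{cor:risk}
Suppose in addition that $\rho=0$ and that $F$ has a minimizer $x^*$ with $\|x_0-x^*\|\le R$. If $R\sqrt N/M\le\eta K\le2R\sqrt N/M$, then
\[
\E F(\tilde x_\zeta)-F(x^*)=O\big(MR\log N/\sqrt N\big).
\]
\end{corollary}

\begin{remark}
i) The iteration is not told $\rho$, and it uses no regularization or projection. Theorems~\ref{thm:conv} and~\ref{thm:stab} describe the same run.
ii) For convex losses, $\beta$ is the benchmark \eqref{eq:hrs} up to one logarithm. For non-convex losses, the exponent involves only the negative curvature $\rho$, as it does for full gradient descent.
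iii) On the problem of Corollary~\ref{cor:over}(a), \alg{} reaches expected population loss $\tilde O(N^{-1/2})$ with $\tilde O(N)$ SFO calls whenever $\Delta\le\sqrt N$.
\end{remark}

\begin{proof}[Proof Sketch of Theorem~\ref{thm:stab}]
The full proof is in Appendix~\ref{app:stab}. Following~\cite{syn}, we view the difference of two runs as a linear system driven by the replaced sample. Here the matrices of the system are random and vary with time.

\step{Step 1) Bounding the response to one impulse:} Each update shrinks the difference by an amount set by the curvature at its evaluation point. The variance of a correction is set by the curvature at its snapshots. As the snapshots are random, this variance is controlled by the \emph{average} shrinkage over a block. The batch sizes $b_l$ then make the shrinkage dominate.

\step{Step 2) Adding the impulses:} The replaced sample contributes an impulse of expected size $O(\eta M\log N/N)$ per iteration, and the responses add linearly.
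\end{proof}

\section{Conclusion}\label{sec:concl}

We showed that path-integrated variance reduction can overfit a smooth convex problem within one epoch, and that no tuning polynomially faster than SVRG retains the generalization bound of SGD. We then showed that this trade-off can be avoided: \alg{} has the optimal non-convex complexity, tolerates delays of order $\sqrt N$, and satisfies the stability bound of SGD up to a logarithm. Our lower bound is a worst-case asymptotic statement, and we did not optimize its logarithmic factors. We leave open whether the logarithm in Theorem~\ref{thm:stab} is needed, and whether the guarantees extend to data-dependent delays or to workers that sample only from their own shards.

\begin{thebibliography}{99}
\bibitem{akl} I.~Amir, T.~Koren, and R.~Livni. SGD generalizes better than GD (and regularization doesn't help). In \emph{COLT}, 2021.
\bibitem{ak} A.~Attia and T.~Koren. Algorithmic instabilities of accelerated gradient descent. In \emph{NeurIPS}, 2021.
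\bibitem{bc} H.~H. Bauschke and P.~L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, 2nd edition, 2017.
\bibitem{be} O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{JMLR}, 2:499--526, 2002.
\bibitem{deng} X.~Deng, L.~Shen, S.~Li, T.~Sun, D.~Li, and D.~Tao. Towards understanding the generalizability of delayed stochastic gradient descent. arXiv:2308.09430, 2023.
\bibitem{spider} C.~Fang, C.~J. Li, Z.~Lin, and T.~Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. In \emph{NeurIPS}, 2018.
\bibitem{feldman} V.~Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. In \emph{NeurIPS}, 2016.
\bibitem{hrs} M.~Hardt, B.~Recht, and Y.~Singer. Train faster, generalize better: Stability of stochastic gradient descent. In \emph{ICML}, 2016.
\bibitem{jiang} W.~Jiang, D.~Yu, and Z.~Li. Variance reduction with delayed feedback for non-convex optimization. arXiv:2610.28510, 2026.
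\bibitem{svrg} R.~Johnson and T.~Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In \emph{NeurIPS}, 2013.
\bibitem{leisvrg} Y.~Lei, Z.~Wang, and X.~Yuan. Learning theory of the SVRG: Generalization and convergence analysis. arXiv:2605.28513, 2026.
\bibitem{leimom} Y.~Lei, Z.~Wang, and X.~Yuan. Stochastic gradient descent with momentum is algorithmically stable. arXiv:2605.28517, 2026.
\bibitem{page} Z.~Li, H.~Bao, X.~Zhang, and P.~Richt\'arik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. In \emph{ICML}, 2021.
\bibitem{syn} Z.~Liu, X.~Zhang, and J.~Liu. SYNTHESIS: A semi-asynchronous path-integrated stochastic gradient method for distributed learning in computing clusters. In \emph{MobiHoc}, 2022. arXiv:2208.08425.
\bibitem{livni} R.~Livni. The sample complexity of gradient descent in stochastic convex optimization. In \emph{NeurIPS}, 2024.
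\bibitem{sarah} L.~M. Nguyen, J.~Liu, K.~Scheinberg, and M.~Tak\'a\v{c}. SARAH: A novel method for machine learning problems using stochastic recursive gradient. In \emph{ICML}, 2017.
\bibitem{peng} Y.~Peng, Z.~Tang, and W.~Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.
\bibitem{reddi} S.~J. Reddi, A.~Hefny, S.~Sra, B.~P\'oczos, and A.~Smola. Stochastic variance reduction for nonconvex optimization. In \emph{ICML}, 2016.
\bibitem{ssk} M.~Schliserman, U.~Sherman, and T.~Koren. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. In \emph{ALT}, 2025.
\bibitem{ssss} S.~Shalev-Shwartz, O.~Shamir, N.~Srebro, and K.~Sridharan. Learnability, stability and uniform convergence. \emph{JMLR}, 11:2635--2670, 2010.
\bibitem{boost} Z.~Wang, K.~Ji, Y.~Zhou, Y.~Liang, and V.~Tarokh. SpiderBoost and momentum: Faster stochastic variance reduction algorithms. arXiv:1810.10690, 2018.
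\bibitem{snvrg} D.~Zhou, P.~Xu, and Q.~Gu. Stochastic nested variance reduction for nonconvex optimization. In \emph{NeurIPS}, 2018.
\end{thebibliography}

\appendix

\section{Generalization Analysis of Path Integration}\label{app:over}

For a convex function $h$, let $\env h(x)=\min_{x'}\{h(x')+\frac12\|x-x'\|^2\}$ be its Moreau envelope. We use the following standard facts~\cite{bc}. The envelope is convex and $1$-smooth, inherits any Lipschitz constant of $h$, and satisfies $\inf h\le\env h\le h$. Moreover,
\begin{equation}\label{eq:moreau}
g\in\partial h(x-g)\quad\Longrightarrow\quad\nabla\env h(x)=g\ \text{ and }\ \env h(x)=h(x-g)+\tfrac12\|g\|^2,
\end{equation}
and conversely $g=\nabla\env h(x)$ satisfies $g\in\partial h(x-g)$.

\subsection{Proof of Theorem~\ref{thm:over}}

\step{Step 1) Choosing the parameters:} Set
\begin{gather*}
n=\lceil4\log_2N\rceil+1,\qquad m=\lceil\ell^4\sqrt b/\eta\rceil+1,\qquad T=2nm,\\
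\theta=\frac{2r\ell^4\sqrt b}{\eta K},\qquad\theta_j=2^{j-n}\theta,\qquad\gamma=\frac\theta{\sqrt b},\qquad\kappa=\frac{\eta\gamma}2,\qquad\sigma=\frac\kappa{2N},\\
\alpha=\ell^4\theta\Big(\frac1\eta+\sqrt{\frac Kb}\Big)=2r\ell^8\Big(\frac{\sqrt b}{\eta^2K}+\frac1{\eta\sqrt K}\Big),\qquad W_k=5\eta\gamma\ell k .
\end{gather*}
For large $N$, the hypotheses give
\begin{equation}\label{eq:facts}
T=O(\ell^5\sqrt b/\eta)\le K/2,\qquad\theta\le\alpha\le4/\ell,\qquad\eta\sigma\ge\theta N^{-4}\ge\theta_1,\qquad W_K=10r\ell^5 .
\end{equation}

Let $\mathcal D$ be uniform on $\{1,\dots,2N\}$, and put $s_\xi=\xi/(2N)$. A dataset has the histogram $p_S=\frac1N\sum_ie_{\xi_i}\in\R^{2N}$. There are at most $8^N$ histograms, and distinct ones satisfy $\|p-p'\|^2\ge2/N^2$.

Assign to each histogram a unit vector $a_p\in\R^{d'}$ so that $|\ip{a_p}{a_{p'}}|\le1/(10\ell^5)$ for $p\ne p'$. By Hoeffding's inequality and a union bound, normalized random sign vectors achieve this with $d'=O(N\ell^{10})$. Write $a_S=a_{p_S}$ and
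\[
C_\xi=\conv\{\pm W_Ka_p:\ p_\xi>0\}.
\]
The parameter vector is $x=(c,w)$, with clock $c\in\R$ and $w=(u,z)\in\R^{2N}\times\R^{d'}$.

\step{Step 2) Constructing the loss:} Split the times $k\ge0$ into consecutive segments numbered $0,\dots,I$, where $I=2n+2$. Segments $0$ and $1$ are $\{0\}$ and $\{1\}$. For $1\le j\le n$, segment $2j+1$ is $\{jm\}$, which we call the $j$th \emph{kick}. The segments $2,4,\dots,I$ fill the remaining intervals. Let $i(k)$ be the segment containing $k$. Define
\begin{gather*}
\phi_0(w;\xi)=-\gamma u_\xi,\qquad
\phi_1(w;\xi)=\max_p\Big\{\kappa\ip pu-\frac{\kappa^2}2\|p\|^2-\sigma\ip{a_p}z\Big\},\\
\phi_{2j+1}(w;\xi)=s_\xi\theta_j\|z\|\quad(1\le j\le n),\qquad\phi_2=\phi_4=\dots=\phi_I=0 .
\end{gather*}
Each $\phi_i$ is convex and $\theta$-Lipschitz, with $-\theta^2\le\phi_i(0;\xi)\le0$.

Next we define the clock. Put $\alpha_i=\alpha(1-i\eta/(4I))$. For $k\le T$, set $c_k=\eta\sum_{t<k}\alpha_{i(t)}$ and $\hat c_k=c_k+\alpha_{i(k)}$. Let $c^*=\hat c_T$. For $k>T$, set $c_k=c^*-\alpha_I(1-\eta)^{k-T}$ and $\hat c_k=c^*$. Then
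\begin{equation}\label{eq:clock}
c_{k+1}=c_k-\eta(c_k-\hat c_k)\ \text{ for all }k,\qquad\hat c_{k+1}-\hat c_k\ge\eta\alpha/2\ \text{ for }k<T .
\end{equation}

Let $\lambda_I(c)=\alpha_I(c^*-c)$. For $i=I-1,\dots,0$, let $\lambda_i$ be the affine function of slope $-\alpha_i$ that crosses $\lambda_{i+1}$ at $(\hat c_k+\hat c_{k+1})/2$, where $k$ is the last time in segment $i$. Consecutive slopes differ by $\eta\alpha/(4I)$. By \eqref{eq:clock}, every $\hat c_k$ is at least $\eta\alpha/4$ away from every crossing point, and $c^*$ is at least $nm\eta\alpha/4$ beyond the last one. Hence, for $i\ne i(k)$,
\[
\lambda_{i(k)}(\hat c_k)-\lambda_i(\hat c_k)\ge
\begin{cases}\eta^2\alpha^2/(16I)=\Omega(\ell^7\theta^2),&k<T,\\
nm\,\eta^2\alpha^2/(16I)=\Omega(\ell^{12}\theta^2\eta K/\sqrt b),&k\ge T.\end{cases}
\]
Since $\theta W_T=O(\ell^6\theta^2)$ and $\theta W_K=5\ell\theta^2\eta K/\sqrt b$, for large $N$ we obtain
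\begin{equation}\label{eq:margin}
\lambda_{i(k)}(\hat c_k)-\lambda_i(\hat c_k)\ge4\theta W_{\max\{k,T\}}\qquad(i\ne i(k),\ k\le K).
\end{equation}

The loss is $f(\cdot;\xi)=\env h(\cdot;\xi)$, where
\[
h(x;\xi)=\max\Big\{\dist(z,C_\xi),\ \max_{0\le i\le I}\big[\lambda_i(c)+\phi_i(w;\xi)\big]\Big\}.
\]
It is non-negative, convex and $1$-smooth. It is $1$-Lipschitz because $\alpha+\theta\le1$. By \eqref{eq:margin} with $k=T$, it vanishes at $x^*=(c^*,0)$ for every $\xi$.

\step{Step 3) Analyzing a scripted run:} For $k\le K$, run \eqref{eq:path} with $\nabla f(x_k;\xi)$ replaced by
\[
g_k(\xi)=\big(c_k-\hat c_k,\ \nabla\env\phi_{i(k)}(w_k;\xi)\big).
\]
Step 4 will show that this is the true run with high probability. The clock component of $g_k(\xi)$ does not depend on $\xi$, so the estimator reproduces it exactly. By \eqref{eq:clock}, the clock coordinate is indeed $c_k$.

At $k=0$, the $w$-gradient is $(-\gamma e_\xi,0)$, so $w_1=(2\kappa p_S,0)$. At $k=1$, the $w$-gradient is $(\kappa p_S,-\sigma a_S)$. To verify this with \eqref{eq:moreau}, subtract it from $w_1$ to get the point $(\kappa p_S,\sigma a_S)$. There, the piece of $\phi_1$ indexed by $p$ has the value
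\[
\tfrac12\kappa^2\|p_S\|^2-\tfrac12\kappa^2\|p-p_S\|^2-\sigma^2\ip{a_p}{a_S}.
\]
This is largest at $p=p_S$, because $\kappa^2/N^2\ge2\sigma^2$.

No later gradient has a $u$-component. Let $p'$ be the normalized histogram of the samples in $B_1$. The $u$-component of $v_k$ is then $-\gamma p_S$ for $k=0$, is $\gamma(p'-p_S)+\kappa p_S$ for $k=1$, and is $\gamma(p'-p_S)$ for $2\le k<K$. Each has norm at most $2\gamma$, so $\|u_k\|\le2\eta\gamma k$.

By induction, the $z$-components of $x_k$ and $v_k$ have the form $y_ka_S$ and $\omega_ka_S$ with scalars $y_k,\omega_k$. We have $\omega_0=0$, $\omega_1=-\sigma$, and $\omega_k=0$ for $2\le k<m$. Thus $y_m=\eta\sigma$. At the kick $t=jm$, the $z$-gradient of sample $\xi$ is $\chi_\xi a_S$, where
\[
\chi_\xi=\operatorname{sign}(y_t)\min\{|y_t|,\ s_\xi\theta_j\}.
\]
Writing $\chi(B)$ for its average over a batch, we get
\begin{equation}\label{eq:kick}
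\omega_t=\omega_{t-1}+\chi(B_t),\qquad\omega_{t+1}=\omega_t-\chi(B_{t+1}).
\end{equation}
After that, $\omega_k$ is constant until the next kick, or through time $K-1$ if $j=n$.

Let $\mathcal E$ be the event that $|\chi(B_t)-\chi(B_{t+1})|\le\theta_j\ell/\sqrt b$ at every kick. Given $S$ and $y_t$, this difference is an average of $b$ independent centered terms in $[-\theta_j,\theta_j]$. Hoeffding's inequality gives $\Pr(\mathcal E^c)\le2ne^{-\ell^2/2}$. On $\mathcal E$, the bound $\sum_j\theta_j\le2\theta$ gives $|y_k|\le\eta(\sigma+2\theta+2\gamma\ell k)$. Therefore
\begin{equation}\label{eq:size}
\|w_k\|+\theta\le4\theta+4\eta\gamma\ell k\le W_{\max\{k,T\}}\qquad(k\le K).
\end{equation}

\step{Step 4) Showing that the scripted run is the true run:} Assume $\mathcal E$, and fix $k\le K$ and a sample $\xi$ in $S$. Write $x_k-g_k(\xi)=(\hat c_k,\hat w)$. By \eqref{eq:size}, $\|\hat w\|\le W_{\max\{k,T\}}$. The $z$-component of $\hat w$ is a multiple of $a_S$ of norm at most $W_K$, so it lies in $C_\xi$ and the distance term of $h$ is zero.

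Also, $|\phi_i(\hat w;\xi)|\le2\theta W_{\max\{k,T\}}$ for every $i$. By \eqref{eq:margin}, piece $i(k)$ is the largest of the pieces $0,\dots,I$. Its value is at least $\lambda_I(\hat c_k)\ge0$, so it attains the maximum defining $h$.

For $k<T$, the vector $g_k(\xi)$ is a subgradient of this piece at $(\hat c_k,\hat w)$, and hence of $h$. For $k\ge T$, piece $I$ and the distance term both attain the maximum, which is zero. Then $\partial h$ contains the segment from $(-\alpha_I,0)$ to $0$, and this segment contains $g_k(\xi)$. In both cases \eqref{eq:moreau} gives $\nabla f(x_k;\xi)=g_k(\xi)$. By induction, the two runs agree up to time $K$.

For $k\ge T$, \eqref{eq:moreau} also gives $f(x_k;\xi)=\frac12(c^*-c_k)^2\le e^{-2\eta(k-T)}$. As $K\ge2T$, this proves the first part of \eqref{eq:over} at $k=K$.

If $K=q$, the estimator is reset at time $q$ to a full gradient whose $w$-component is zero. The argument above applies at $(c_k,w_q)$ for every $k\ge q$. So $w_k=w_q$ from then on, and the bound on the training loss persists.

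\step{Step 5) Showing that the code is amplified:} By the Dvoretzky--Kiefer--Wolfowitz inequality, with probability $1-O(1/\ell)$ the empirical distribution function of $s_{\xi_1},\dots,s_{\xi_N}$ is uniformly within $\ell^{-2}$ of that of the uniform law on $[0,1]$. Fix such an $S$, and let $s(B)$ be the batch average of $s_\xi$. We claim that every interval $\mathcal I$ of length at most $4/(\ell^4\sqrt b)$ satisfies
\begin{equation}\label{eq:anti}
\Pr(s(B)\in\mathcal I)=O(\ell^{-2}).
\end{equation}
If $b\ge\ell^4$, the Berry--Esseen theorem gives the bound $O(\ell^{-4}+b^{-1/2})$, since one draw lies in $[0,1]$ and has variance at least $1/20$. If $b<\ell^4$, condition on all draws but one. The remaining draw must fall in an interval of length at most $4\sqrt b/\ell^4\le4\ell^{-2}$, which has probability at most $6\ell^{-2}$. This proves \eqref{eq:anti}.

Let $t=jm$, condition on $B_1,\dots,B_t$, and suppose that $|y_t|\ge\theta_j$. Then $\chi_\xi=\operatorname{sign}(y_t)\theta_js_\xi$. Put $t'=t+m$ if $j<n$, and $t'=K$ if $j=n$. By \eqref{eq:kick},
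\[
y_{t'}=y_t-\eta(t'-t)\omega_t+\operatorname{sign}(y_t)\,\eta(t'-t-1)\theta_j\,s(B_{t+1}),
\]
and only $s(B_{t+1})$ is still random.

For $j<n$, the event $|y_{t'}|<\theta_{j+1}$ confines $s(B_{t+1})$ to an interval of length $4/(\eta(m-1))$. For $j=n$, the event $|y_K|<2r$ confines it to an interval of length at most $8r/(\eta K\theta)$. Both lengths are at most $4/(\ell^4\sqrt b)$. Since $y_m\ge\theta_1$ by \eqref{eq:facts}, a union bound over the $n=O(\ell)$ kicks shows that the scripted run has $|y_K|\ge2r$ with probability $1-O(1/\ell)$.

\step{Step 6) Bounding the population loss:} Suppose that $\mathcal E$ holds and $|y_K|\ge2r$. At least half of the values of $\xi$ do not occur in $S$. For such a $\xi$, every histogram with $p_\xi>0$ differs from $p_S$. So every $z'\in C_\xi$ has $|\ip{a_S}{z'}|\le W_K/(10\ell^5)=r$, and hence $\dist(z_K,C_\xi)\ge r$.

Since $h\ge\dist(z,C_\xi)$ and $r\le1$, it follows that
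\[
f(x_K;\xi)\ge\min_{t\ge0}\big\{\max\{r-t,0\}+t^2/2\big\}=r^2/2 .
\]
Thus $F(x_K)\ge r^2/4$. This argument uses only $z_K$, so it applies to all $k\ge K$ when $K=q$.

Finally, every run has $\|v_k\|\le2k+1$, so $F_S(x_K)\le\|x_K-x^*\|\le N^{O(1)}$ always. Hence $\E F_S(x_K)\le e^{-\eta K}+N^{O(1)}\Pr(\mathcal E^c)$, which decays faster than any power of $N$. Since $F\ge0$ and $r\ge N^{-2}$, the generalization error is at least $r^2/5$ for large $N$. \qed

\subsection{Proof of Corollary~\ref{cor:over}}

For (a), apply Theorem~\ref{thm:over} with $K=q$. Then $r=1$ and $\alpha=O(\ell^8/\sqrt b)$. So $0\le c_k\le c^*\le\alpha(\eta T+1)=O(\ell^{13})$, and $\|w_k\|\le W_K=O(\ell^5)$.

For (b), the bound on $\Gamma$ gives $\eta q\ge N^{1/3+\delta}$ and $\eta\ge bN^{-2/3+\delta}$. In particular $b\le N^{2/3-\delta}$, so $K=\lceil N^{1/3}/\eta\rceil$ satisfies the hypotheses of Theorem~\ref{thm:over}. Also $\eta^2K\ge bN^{-1/3+\delta}$, which gives $r\ge N^{-1/3+\delta}\ell^{-9}$. Since $\eta K/N\le2N^{-2/3}$, we get $r^2/5\ge N^\delta\eta K/N$ for large $N$. If $\eta$ is a constant, then $r=1$. \qed

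\section{Convergence Analysis of \alg}\label{app:conv}

We first fix notation shared with Appendix~\ref{app:stab}. Put $a=\eta L(\Delta+1)\le1/200$. By \eqref{eq:par},
\begin{equation}\label{eq:geo}
\frac{\eta Lm_l}{\sqrt{b_l}}=a\,2^{(l-J)/2},\qquad\sum_{l<J}2^{l-J}\le1,\qquad\sum_{l<J}2^{(l-J)/2}\le2.42,\qquad\sum_{l<J}\frac1{b_l}\le\frac47 .
\end{equation}

Let $i_k$ be the sample index used in $v_k$. It affects nothing before $x_{k+1}$, so we regard it as drawn at iteration $k$, after the refreshes. Let $\mathcal F_k$ be generated by the data and all draws made before iteration $k$. A family of vectors $g=(g_i(k))_{1\le i\le N,\,k\in\mathbb Z}$ is \emph{adapted} if each $g_i(k)$ is $\mathcal F_k$-measurable. Write $\bar g(k)=\frac1N\sum_ig_i(k)$.

A block $Q$ has a starting time $t_Q$, a snapshot index $s_Q$ and, below level $J$, a batch $B_Q$. For a given iteration $k$, let $Q_l=Q_l(k)$ be the level-$l$ block containing $k-\tau(k)$, and let $s_l=s_{Q_l}$. Define the linear map
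\begin{equation}\label{eq:V}
V_k[g]=g_{i_k}(k)-g_{i_k}(s_0)+\sum_{l<J}\frac1{b_l}\sum_{i\in B_{Q_l}}\big(g_i(s_l)-g_i(s_{l+1})\big)+\bar g(s_J).
\end{equation}
Then $v_k=V_k[g]$ for $g_i(k)=\nabla f(\tilde x_k;\xi_i)$.

\begin{lemma}\label{lem:noise}
For adapted $g$, we have $V_k[g]=\bar g(k)+\nu_k+\sum_{l<J}\nu_{Q_l}$, where $\nu_Q$ depends on the block $Q$ but not on $k$. These noise terms are orthogonal in $L^2$. They satisfy $\E[\nu_k\mid\mathcal F_k]=0$, $\E[\nu_Q\mid\mathcal F_{t_Q}]=0$, and
\[
\E\|\nu_k\|^2\le\frac1N\sum_i\E\|g_i(k)-g_i(s_0)\|^2,\qquad
\E\|\nu_{Q_l}\|^2\le\frac1{Nb_l}\sum_i\E\|g_i(s_l)-g_i(s_{l+1})\|^2 .
\]
\end{lemma}

\begin{proof}
Subtract from each sampled difference in \eqref{eq:V} its average over all $N$ indices, and call the results $\nu_k$ and $\nu_{Q_l}$. The subtracted averages and $\bar g(s_J)$ telescope to $\bar g(k)$. The draws $B_{Q_{J-1}},\dots,B_{Q_0},i_k$ are made in this order, each after the vectors it samples are determined. So each noise term is centered given all earlier draws. This gives the orthogonality and the variance bounds.
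\end{proof}

We also use the following consequence of the Cauchy--Schwarz inequality. Suppose that $z_{j+1}=z_j-\eta V_j$ for $j\ge k_0$, and that the possibly random times $t_k,t_k'$ lie in $[\max\{k_0,k-m\},\,k]$. Then
\begin{equation}\label{eq:window}
\sum_{k_0\le k<K}\|z_{t_k}-z_{t'_k}\|^2\le\eta^2m^2\sum_{k_0\le k<K}\|V_k\|^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Let $\mathcal V=\sum_{k<K}\E\|v_k\|^2$.

\step{Step 1) Bounding the estimation error:} We have $k-s_l\le3m_l+\Delta$ and $\Delta<m_l$. So $\tilde x_{s_l}$ is an iterate with index in $[k-5m_l,k]$. Lemma~\ref{lem:noise}, smoothness, \eqref{eq:window} and \eqref{eq:geo} give
\[
\sum_{k<K}\E\|v_k-\nabla F_S(\tilde x_k)\|^2\le25\eta^2L^2\Big(m_0^2+\sum_{l<J}\frac{m_{l+1}^2}{b_l}\Big)\mathcal V\le425a^2\mathcal V .
\]
Likewise,
\begin{equation}\label{eq:stale}
\sum_{k<K}\E\|\nabla F_S(\tilde x_k)-\nabla F_S(x_k)\|^2\le a^2\mathcal V .
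\end{equation}
Hence $\sum_{k<K}\E\|v_k-\nabla F_S(x_k)\|^2\le852a^2\mathcal V$.

\step{Step 2) Summing the descent inequality:} Smoothness gives
\[
F_S(x_{k+1})\le F_S(x_k)-\tfrac\eta2\|\nabla F_S(x_k)\|^2-\tfrac\eta2(1-\eta L)\|v_k\|^2+\tfrac\eta2\|v_k-\nabla F_S(x_k)\|^2 .
\]
Since $1-\eta L-852a^2\ge a^2$, summing over $k$ yields
\[
\sum_{k<K}\E\|\nabla F_S(x_k)\|^2+a^2\mathcal V\le2(F_S(x_0)-F_S^*)/\eta .
\]
By \eqref{eq:stale}, $\sum_{k<K}\E\|\nabla F_S(\tilde x_k)\|^2$ is at most twice the left side. This proves the first claim.

\step{Step 3) Counting SFO calls:} The first $K$ iterations use at most
\[
2K+2\sum_{l<J}b_l\lceil K/m_l\rceil+N\lceil K/m_J\rceil
\]
calls. We have $\sum_{l<J}b_l=O(N)$, $\sum_{l<J}b_l/m_l\le4^J/(\Delta+1)$ and $\sqrt N\le4^J<4\sqrt N$. So the total is $O(N+K+K\sqrt N/(\Delta+1))$. Taking $K=\lceil4(F_S(x_0)-F_S^*)/(\eta\epsilon^2)\rceil$ gives the second claim.
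\end{proof}

\section{Generalization Analysis of \alg}\label{app:stab}

Under Assumptions~\ref{as:smooth} and~\ref{as:curv}, every gradient difference can be written as
\begin{equation}\label{eq:secant}
\nabla f(x;\xi)-\nabla f(x';\xi)=H(x-x'),\qquad H=H^\top,\quad-\rho I\preceq H\preceq LI .
\end{equation}
Indeed, let $p=\nabla f(x;\xi)-\nabla f(x';\xi)+\rho(x-x')$. Co-coercivity gives $\|p\|^2\le(L+\rho)\ip p{x-x'}$. So we may take $H=pp^\top/\ip p{x-x'}-\rho I$, or $H=-\rho I$ if $p=0$.

Fix $\mathcal F_k$-measurable symmetric matrices $H_{i,k}$ with spectrum in $[-\rho,L]$, and let $\bar H_k$ be their average over $i$. Let $e$ be a bounded $\mathcal F_{k_0}$-measurable vector. The \emph{response to the impulse $e$ at time $k_0\ge0$} is the sequence with $z_k=0$ for $k<k_0$, $z_{k_0}=e$, and
\[
z_{k+1}=z_k-\eta V_k[g]\quad(k\ge k_0),\qquad g_i(k)=H_{i,k}\tilde z_k,\qquad\tilde z_k=z_{k-\tau(k)},
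\]
where $g_i(k)=0$ for $k<0$. Note that $V_k[g]=0$ for $k<k_0$.

\begin{lemma}\label{lem:resp}
Let $D_k=\tilde z_k^\top(\bar H_k+2\rho I)\tilde z_k\ge0$. For every $K\ge k_0$,
\begin{equation}\label{eq:energy}
\E\|z_K\|^2+\eta\sum_{k<K}\E D_k\le\E\|e\|^2+4\rho\eta\sum_{k<K}\E\|\tilde z_k\|^2 .
\end{equation}
Consequently, $\E\|z_K\|\le\exp(2\rho\eta K)\,\E\|e\|$.
\end{lemma}

\begin{proof}
Write $V_k=V_k[g]$, $\Sigma=\sum_{k<K}\E D_k$ and $G_k=\frac1N\sum_i\|g_i(k)\|^2$. Every $\lambda\in[-\rho,L]$ satisfies $\lambda^2\le L(\lambda+2\rho)$, so $G_k\le LD_k$. Below, sums run over iterations $k<K$ and over blocks that start before time $K$.

\step{Step 1) Bounding the noise:} The index $s_Q$ of a level-$l$ block is independent of $\mathcal F_{t_Q}$ and uniform on $m_l$ earlier times. These windows are disjoint for different blocks of one level. Hence
\begin{equation}\label{eq:avg}
\sum_{Q\text{ of level }l}\E G_{s_Q}\le L\Sigma/m_l .
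\end{equation}
A level-$l$ block $Q$ equals $Q_l(k)$ only if $t_Q\le k<t_Q+2m_l$, so it serves at most $2m_l$ iterations. By \eqref{eq:avg}, $\sum_k\E G_{s_{Q_l(k)}}\le2L\Sigma$ for every $l$. Lemma~\ref{lem:noise} now gives
\begin{equation}\label{eq:nu}
\sum_k\E\|\nu_k\|^2\le6L\Sigma,\qquad\sum_k\E\|\nu_{Q_l(k)}\|^2\le8L\Sigma/b_l .
\end{equation}
Using orthogonality, $\|\bar g(k)\|^2\le G_k$ and \eqref{eq:geo}, we get
\[
\mathcal V:=\sum_k\E\|V_k\|^2\le2L\Sigma+2(6+5)L\Sigma=24L\Sigma .
\]

\step{Step 2) Bounding the cross terms:} We split $\E\ip{V_k}{z_k}$ according to Lemma~\ref{lem:noise}. First, $\E\ip{\nu_k}{z_k}=0$.

Second, $\ip{\bar g(k)}{\tilde z_k}=D_k-2\rho\|\tilde z_k\|^2$. The vector $\bar g(k)$ vanishes unless $k-\tau(k)\ge k_0$. So \eqref{eq:window} applies and gives
\[
\sum_k\E|\ip{\bar g(k)}{z_k-\tilde z_k}|\le\sqrt{L\Sigma}\cdot\eta\Delta\sqrt{\mathcal V}\le5a\Sigma .
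\]

Third, let $Q=Q_l(k)$ with $l<J$. If $t_Q\le k_0$, then $\nu_Q=0$. Otherwise $\E\ip{\nu_Q}{z_{t_Q}}=0$, so we may replace $z_k$ by $z_k-z_{t_Q}$. By \eqref{eq:nu}, \eqref{eq:window} and \eqref{eq:geo},
\[
\Big|\sum_k\E\ip{\nu_{Q_l(k)}}{z_k}\Big|\le\sqrt{8L\Sigma/b_l}\cdot2\eta m_l\sqrt{\mathcal V}\le28a\,2^{(l-J)/2}\,\Sigma .
\]
The sum of these bounds over $l<J$ is at most $68a\Sigma$.

\step{Step 3) Combining the bounds:} Sum the identity $\|z_{k+1}\|^2=\|z_k\|^2-2\eta\ip{V_k}{z_k}+\eta^2\|V_k\|^2$ over $k_0\le k<K$. This gives
\[
\E\|z_K\|^2\le\E\|e\|^2-\eta(2-146a-24\eta L)\Sigma+4\rho\eta\sum_k\E\|\tilde z_k\|^2 .
\]
Since $146a+24\eta L\le170a\le1$, we obtain \eqref{eq:energy}.

Induction on $K$ then gives $\E\|z_K\|^2\le(1+4\rho\eta)^K\E\|e\|^2$. Multiplying $e$ by the indicator of an event in $\mathcal F_{k_0}$ multiplies the response by the same indicator. Therefore $\E[\|z_K\|^2\mid\mathcal F_{k_0}]\le\exp(4\rho\eta K)\|e\|^2$. The conditional Jensen inequality gives the last claim.
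\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
Let $S$ and $S'$ differ only at index $i^*$. Run \alg{} on both with the same random draws, and put $\delta_k=x_k-x_k'$. Define
\[
g_i(k)=\nabla f(\tilde x_k;\xi_i)-\nabla f(\tilde x_k';\xi_i),\qquad
\psi_i(k)=\nabla f(\tilde x'_k;\xi_i)-\nabla f(\tilde x_k';\xi_i').
\]
Then $g_i(k)=0$ for $k<0$, and $g_i(k)=H_{i,k}\tilde\delta_k$ for $k\ge0$, with $\mathcal F_k$-measurable matrices given by \eqref{eq:secant}. By linearity of \eqref{eq:V},
\[
\delta_{k+1}=\delta_k-\eta V_k[g]-\eta V_k[\psi],\qquad\delta_0=0 .
\]
With these matrices held fixed, the recursion is linear. So $\delta$ is the sum over $k$ of the responses to the impulses $-\eta V_k[\psi]$ at the times $k+1$.

We have $\psi_i=0$ for $i\ne i^*$, and $\|\psi_{i^*}(k)\|\le2M$. Each sampled index equals $i^*$ with probability $1/N$. Hence \eqref{eq:V} gives
\[
\E\|V_k[\psi]\|\le(J+1)\frac{4M}N+\frac{2M}N\le(10+\log_2N)\frac MN .
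\]
By Lemma~\ref{lem:resp} and the triangle inequality, $\E\|\delta_k\|\le\beta/M$ for all $k\le K$. The loss is $M$-Lipschitz, so each $x_k$ is $\beta$-uniformly stable. The output is one of these iterates, chosen independently of the data, so it is $\beta$-uniformly stable too.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:risk}]
Write $\|X\|_{L^2}=(\E\|X\|^2)^{1/2}$, where the expectation now includes $S$. Since $\nabla F(x^*)=0$, we have $\|\nabla F_S(x^*)\|_{L^2}\le M/\sqrt N$.

Put $\delta_k=x_k-x^*$. Split $\nabla f(\tilde x_k;\xi_i)-\nabla f(x^*;\xi_i)$ as $g_i(k)+\psi_i(k)$, where $g$ vanishes for $k<0$ and $\psi$ vanishes for $k\ge0$. By \eqref{eq:secant}, $g_i(k)=H_{i,k}\tilde\delta_k$ for $k\ge0$, and
\[
\delta_{k+1}=\delta_k-\eta V_k[g]-\eta\big(\nabla F_S(x^*)+V_k[\psi]\big).
\]

For $k\ge0$, the vector $V_k[\psi]$ consists only of the noise terms of Lemma~\ref{lem:noise}. The term $\nu_k$ has $L^2$ norm at most $LR$ and vanishes for $k\ge3m_0$. The level-$l$ term has $L^2$ norm at most $LR/\sqrt{b_l}$. It vanishes for $k\ge9m_l$, because both of its snapshot indices are then non-negative. By \eqref{eq:geo},
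\[
\eta\sum_k\|V_k[\psi]\|_{L^2}\le(3+9\cdot2.42)\,aR\le R .
\]

Up to time $K$, the sequence $\delta$ is thus a sum of responses to impulses, including $\delta_0$ at time $0$, whose $L^2$ norms add up to at most $2R+\eta KM/\sqrt N\le4R$. Apply \eqref{eq:energy} with $\rho=0$ to each response, and then Minkowski's inequality. We obtain
\[
\max_{k\le K}\|\delta_k\|_{L^2}\le4R,\qquad\eta\sum_{k<K}\E\big[\tilde\delta_k^\top\bar H_k\tilde\delta_k\big]\le16R^2 .
\]
By convexity,
\[
F_S(\tilde x_k)-F_S(x^*)\le\ip{\nabla F_S(\tilde x_k)}{\tilde\delta_k}=\tilde\delta_k^\top\bar H_k\tilde\delta_k+\ip{\nabla F_S(x^*)}{\tilde\delta_k}.
\]
Average over $k$, use $\E F_S(x^*)=F(x^*)$, and add the generalization error from Theorem~\ref{thm:stab}:
\[
\E F(\tilde x_\zeta)-F(x^*)\le\frac{16R^2}{\eta K}+\frac{4MR}{\sqrt N}+\beta=O\Big(\frac{MR\log N}{\sqrt N}\Big).\qedhere
\]
\end{proof}

\end{document}
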